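# A short proof of a corrected limit theorem for nearest neighbor imputation

Claude

*Autonomous unpublished manuscript*

**Abstract** Ning and Cheng (2010) stated a normal limit for the $K$-nearest neighbor imputation estimator of a mean when responses are missing at random. Their theorem is false as printed: the variance lacks a term, and differentiability does not make the bias negligible. A corrected theorem is proved here from two short lemmas. For fixed $K$, the estimator minus its conditional bias is asymptotically normal in every dimension, provided that the response has a finite second moment, the covariate has a density, and the propensity score is bounded away from zero. No smoothness or compactness is needed. The bias can be dropped in dimensions one and two if the regression function is Lipschitz and the covariate has a moment of order greater than two. Counterexamples show that the changes to the variance and the centering cannot be avoided, and that the bound on the propensity score cannot simply be omitted.

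**Keywords** Asymptotic variance · Matching · Missing at random · Nearest neighbor imputation · Poisson approximation

## 1 Introduction

Nearest neighbor imputation fills in a missing response with the responses of units that have similar covariates. One observed response may be reused many times, and the main task in finding the limit law of the imputed mean is to account for this reuse.

Let
$$
(X_i,Y_i,\delta_i),\qquad i=1,\dots,n, \tag{1.1}
$$
be independent copies of $(X,Y,\delta)$, with $X\in\mathbb R^d$. Unit $i$ is a *respondent*, and $Y_i$ is observed, when $\delta_i=1$. The responses are missing at random (MAR):
$$
P(\delta=1\mid X,Y)=p(X). \tag{1.2}
$$
Write $\mu=EY$, $m(x)=E(Y\mid X=x)$ and $\sigma^2(x)=\operatorname{Var}(Y\mid X=x)$. Fix $K\ge1$. Let $J_i$ consist of the $K$ respondents, other than $i$, whose covariates are nearest to $X_i$ in Euclidean distance. If fewer than $K$ exist, take them all; this convention does not affect the limits below. The estimator and its conditional bias are
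$$
\mu_{NN}=\frac1n\sum_{i=1}^n\Big\{\delta_iY_i+\frac{1-\delta_i}{K}\sum_{l\in J_i}Y_l\Big\}, \tag{1.3}
$$
$$
B_n=\frac1n\sum_{i=1}^n b_i,\qquad b_i=(1-\delta_i)\Big\{\frac1K\sum_{l\in J_i}m(X_l)-m(X_i)\Big\}. \tag{1.4}
$$

Theorem 1 of Ning and Cheng (2010) assumes that $EY^2<\infty$ and that $m$, $p$ and $\sigma^2$ are differentiable. It asserts that $\sqrt n(\mu_{NN}-\mu)$ has a centered normal limit with variance
$$
\sigma^2_{NC}=\operatorname{Var}(Y)+\Big(1+\frac1K\Big)E\big[\sigma^2(X)\{1-p(X)\}\big]+E\Big[\frac{\sigma^2(X)\{1-p(X)\}^2}{p(X)}\Big]. \tag{1.5}
$$
**That statement is false, so no proof of it can be given.** It fails even for a uniform scalar covariate with $m$, $p$ and $\sigma^2$ constant.

The correct variance is known, under stronger conditions, from work on matching estimators of treatment effects, of which (1.3) is one arm. Abadie and Imbens (2006) proved a central limit theorem with random centering and scaling, and computed the limiting variance for $d=1$. Chen and Han (2026) obtained a limit with deterministic scaling for all $d$. Theirs is the closest result, and the simplest complete proof, known to us. They assume a compact convex support, a continuous density bounded above and below, a propensity score bounded away from zero and one, Lipschitz $m$ and $\sigma^2$, and bounded conditional fourth moments. Their argument starts from the theorem of Abadie and Imbens. It finds the limiting mean of the random scale through multinomial expansions and the distribution of the mass of a union of two balls, and then shows separately that the scale concentrates.

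This paper has two aims. The first is a shorter proof under weaker assumptions. One comparison with coin tossing supplies all the integrability, and one Poisson limit supplies both the value of the variance and the concentration. No earlier result on matching or nearest neighbors is used. The second aim is to show why the printed statement must be changed. Section 2 states the theorem, Section 3 gives the counterexamples, and Section 4 revisits the published simulations. The proof is in the Appendix.

## 2 Nearest neighbor imputation

The ingredients of the proof have earlier sources. The weighted form of the estimator and the conditional use of Lindeberg's theorem follow Abadie and Imbens (2006). Bounding neighbor counts by cones is due to Stone (1977), and Guo and Rothenhäusler (2022) combined cones with a coupling of the treatment indicators in a study of matching. Deriving a law of large numbers from Poisson limits at two Lebesgue points is the method of Penrose and Yukich (2003); see also Penrose (2007). For $K=1$, Devroye et al. (2017) found the limiting moments of Voronoi cells under an arbitrary density, and Devroye et al. (2018) proved a central limit theorem for a related statistic without smoothness assumptions. The contribution here is to combine these ideas into a short, complete argument.

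One constant is needed. Let $\Pi$ be a Poisson process of unit intensity on $\mathbb R^d$, and let $\mathbb B_y$ be the open ball with center $y$ and radius $|y|$. Define
$$
V=\operatorname{vol}\{y:\Pi(\mathbb B_y)<K\},\qquad v=\operatorname{Var}(V). \tag{2.1}
$$
Thus $V$ is the volume of the set of locations that would count a point added at the origin among their $K$ nearest neighbors. Its law depends only on $K$ and $d$.

**Theorem 1** *Let $K$ be fixed. Assume (1.2), that $EY^2<\infty$, that $X$ has a Lebesgue density $f$, and that $p(X)\ge\eta$ almost surely for some $\eta>0$.*

*(a) For every $d$, as $n\to\infty$,*
$$
\sqrt n\,(\mu_{NN}-\mu-B_n)\to N\big(0,\sigma^2(\mu_{NN})\big) \tag{2.2}
$$
*in distribution, where*
$$
\sigma^2(\mu_{NN})=\sigma^2_{NC}+\frac{v}{K^2}\,E\Big[\frac{\sigma^2(X)\{1-p(X)\}^2}{p(X)}\Big]. \tag{2.3}
$$
*Here $0<v\le K$, and $v=K/2$ when $d=1$.*

*(b) Suppose also that $d\le2$, that $m$ is Lipschitz on the support of $X$, and that $E|X|^q<\infty$ for some $q>2$. Then $\sqrt nB_n\to0$ in probability, so (2.2) holds with $B_n$ deleted.*

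The density rules out ties, for which (1.3) is not defined. The lower bound on $p$ is automatic when $p$ is continuous and positive on a compact support.

Formula (1.5) is what results if $V$ is replaced by its mean $K$. In the original argument the loss occurs at formula (A.6) of Ning and Cheng (2010), whose second term needs the factor $EV^2/K^2$. The bias is discarded just before their formula (A.2).

Their qualitative comparison with kernel regression imputation remains valid. The kernel estimator has asymptotic variance $\sigma^2(\mu_{KR})=\operatorname{Var}(Y)+E[\sigma^2(X)\{1-p(X)\}/p(X)]$ (Cheng 1994). Since $0<v\le K$, formula (2.3) gives
$$
\frac1K E\big[\sigma^2(X)\{1-p(X)\}\big]\le\sigma^2(\mu_{NN})-\sigma^2(\mu_{KR})\le\frac1K E\Big[\frac{\sigma^2(X)\{1-p(X)\}}{p(X)}\Big]. \tag{2.4}
$$
The gap is therefore $O(1/K)$, with a constant that does not involve $d$.

## 3 Counterexamples

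The proof of Theorem 1 does not depend on this section. Below, $c$ denotes a positive constant that may change from line to line.

**Example 1 (the variance).** Let $X$ be uniform on $[0,1]$, let $Y$ be standard normal and independent of $X$, and take $p=1/2$ and $K=1$. Then $B_n=0$. Formula (1.5) gives $5/2$, whereas Theorem 1 gives $11/4$.

The value can be checked by hand. Apart from end effects, each of the two gaps beside a respondent holds a geometric number of nonrespondents with mean $1$. Each of these chooses that respondent with probability $1/2$. The number $N$ of reuses is thus a sum of two independent geometric variables with mean $1/2$ and variance $3/4$, and $\frac12E(1+N)^2=11/4$.

**Example 2 (small propensity scores).** Let $X$ be uniform on $(0,1)$ and $p(x)=e^{-1/x}$. Given $X=x$, let $Y$ be normal with mean $0$ and variance $\sigma^2(x)=x^{-1/2}e^{-1/x}$. All these functions are smooth, $B_n=0$, and (1.5) and (2.3) are finite.

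Let $T$ be the smallest covariate of a respondent. Then $T\to0$ in probability, and $n\int_0^Tp$ has an exponential limit law. Since $\int_0^tp\le t^2e^{-1/t}$, the variable $nT^2e^{-1/T}$ is bounded away from zero in probability. In particular $\sqrt n\,T\to\infty$, so $\{1+o_P(1)\}nT$ units lie to the left of $T$. All of them use the respondent at $T$. Given the covariates and indicators, $\sqrt n\mu_{NN}$ is therefore centered normal with variance at least
$$
\{1+o_P(1)\}K^{-2}\,nT^2e^{-1/T}\,T^{-1/2}\to\infty .
$$
Hence $\sqrt n(\mu_{NN}-\mu)$ is not even tight.

**Example 3 (the bias).** Take $K=1$ and $Y=m(X)$. Let $\psi$ be smooth and supported in $[-1,1]^d$, with $0\le\psi\le1/2$ and $\psi=1/2$ near the origin. On $[-2,2]^d$ put $pf=g$ and $(1-p)f=g(1-u)$, where $g$ is a normalizing constant and $m,u$ are given in Table 1. Then $p=1/(2-u)\ge2/5$.

**Table 1** Three designs with non-negligible bias ($x_1$ is the first coordinate of $x$)

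| Design | $m(x)$ | $u$ | Regularity | Lower bound on bias | Dimensions |
|---|---|---|---|---|---|
| (i) | $\psi(x)\,x_1$ | $m$ | $m,p$ smooth | $cn^{-2/d}$ | $d\ge4$ |
| (ii) | $\psi(x)\,x_1^2\sin(x_1^{-10})$ | $m$ | $m,p$ differentiable | $cn^{-5/(11d)}$ | $d\ge1$ |
| (iii) | $\psi(x)\,x_1^3\sin(x_1^{-2})$ | $\frac12\operatorname{sign}m$ | $m$ Lipschitz | $cn^{-4/(3d)}$ | $d\ge3$ |

Let $h$ be the displacement from a nonrespondent at $x$ to its nearest respondent. The event $|h|>1/3$ has exponentially small probability. For $|h|\le1/3$, the difference $m(x+h)-m(x)$ vanishes unless $x\in[-4/3,4/3]^d$. For such $x$, the displacement has the symmetric density $\kappa_n(h)=(n-1)g\{1-g\operatorname{vol}(\mathbb B_h)\}^{n-2}$ on $|h|\le1/3$. Using $\int\{m(x+h)-m(x)\}dx=0$ and averaging over $\pm h$, we obtain
$$
E\mu_{NN}-\mu=\frac g2\int_{|h|\le1/3}\kappa_n(h)I(h)\,dh+O(e^{-cn}), \tag{3.1}
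$$
where
$$
I(h)=\int\{u(x+h)-u(x)\}\{m(x+h)-m(x)\}\,dx .
$$
The last integrand is nonnegative. Put $\rho=n^{-1/d}$. The set $\{|h|\le\rho,\ h_1\ge\rho/2\}$ has $\kappa_n$-mass at least $c$, so it suffices to bound $I(h)$ on that set.

In design (i), $I(h)\ge c\rho^2$. In the other two, $m(x)=\frac12x_1^b\sin(x_1^{-a})$ near the origin. Put $t=\rho^{1/(a+1)}$. For $x_1\in[2t,4t]$, the shift by $h$ lowers the phase $x_1^{-a}$ by an amount in $[c_0,1]$, for a constant $c_0>0$. The points near the origin with $x_1\in[2t,4t]$ and phase in $[c_0/3,2c_0/3]$ modulo $2\pi$ have volume at least $ct$. At these points $m(x)\ge ct^b$ and $m(x+h)<0$. Thus $I(h)\ge ct^5$ in (ii) and $I(h)\ge ct^4$ in (iii), which proves the bounds in Table 1.

Finally, the Efron–Stein inequality states that $\operatorname{Var}F\le\sum_iE(F-F^{(i)})^2$ whenever $F^{(i)}$ does not depend on observation $i$ (Efron and Stein 1981). Deleting unit $i$ changes the sum in (1.3) by at most $1+N_i$, where $N_i$ is the number of times it is reused. By Lemma 1 of the Appendix, $\sqrt n\mu_{NN}$ has bounded variance. A centered normal limit for $\sqrt n(\mu_{NN}-\mu)$ would then force its mean to tend to zero, which is false in the dimensions listed.

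Designs (i) and (ii) satisfy the hypotheses of Ning and Cheng. Design (iii) shows that part (b) of Theorem 1 does not extend to $d=3$.

## 4 Numerical study

All three simulation designs of Ning and Cheng (2010) satisfy the conditions of Theorem 1(b). Table 2 compares their reported results for the first two designs with the two formulas. In the third, $p$ falls below $10^{-3}$ and the reported errors are dominated by finite-sample bias.

**Table 2** Asymptotic variances and published values of $n\cdot$MSE for $K=1$

| Design | Formula (1.5) | Formula (2.3) | $n=50$ | $n=100$ | $n=500$ |
|---|---|---|---|---|---|
| Case 1 | 1.946 | 2.007 | 2.07 | 2.03 | 1.96 |
| Case 2 | 3.510 | 4.165 | 3.55 | 4.38 | 4.10 |

With 1,000 replications, the Monte Carlo standard error is about 4.5% of each entry. Case 1, which was used to check the printed theorem, therefore could not reveal the missing term. In Case 2 the term is large, and the values for the two larger samples agree with (2.3). For larger $K$ the formulas draw together, and the published values do not separate them.

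## 5 Discussion

The limit (2.2) requires no differentiability. Smoothness matters only for the bias. When $d\ge3$, removing $B_n$ takes further assumptions or an explicit correction; see Abadie and Imbens (2011) and Viel et al. (2025). Viel (2026) gives mean squared error bounds on unbounded supports. Covariates without a density are not treated here.

Comparison of (A.5) below with the corresponding limit in Chen and Han (2026) shows that their constant $\alpha(K,d)$ equals $K^2+v$. The bound $v\le K$ gives $\alpha(K,d)/K^2\to1$ as $K\to\infty$. This proves the first conjecture in their Remark 3.1, that their limiting variance tends to the efficiency bound in every dimension.

## Appendix: Proof of Theorem 1

Let $N_i$ be the number of nonrespondents $j$ with $i\in J_j$. Put $W_i=\delta_i+N_i/K$ and $\varepsilon_i=Y_i-m(X_i)$. Collecting the coefficient of each $\varepsilon_i$ in (1.3) gives
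$$
\mu_{NN}-\mu-B_n=R+S,\qquad R=\frac1n\sum_i\{m(X_i)-\mu\},\qquad S=\frac1n\sum_iW_i\varepsilon_i. \tag{A.1}
$$

Partition $\mathbb R^d\setminus\{0\}$ into a finite number $\gamma$ of Borel cones with nonempty interiors, so that any two vectors in one cone make an angle less than $\pi/3$. If $y,z$ lie in one cone and $|z|\le|y|$, then $|z-y|<|y|$. Placing the apex at $X_i$, we get the following fact.

> **(C)** If a nonrespondent $j$ uses unit $i$, then fewer than $K$ respondents in the cone containing $X_j$ are as close to $X_i$ as $X_j$ is.

Indeed, every such respondent is closer to $X_j$ than $X_i$ is.

**Lemma 1** *Let $G$ be the number of failures before success number $\gamma K$ in independent trials with success probability $\eta$. Given $(X_1,Y_1,\delta_1)$, the count $N_1$ is stochastically at most $G$.*

*Proof* Condition also on the other covariates. For $l\ge2$, write $\delta_l=1\{U_l\le p(X_l)\}$ with independent uniform $U_l$. List the units in each cone by distance from $X_1$. By (C), only nonrespondents preceding the $K$th respondent of their list contribute to $N_1$. Their number is at most the number of $U_l>\eta$ preceding the $K$th $U_l\le\eta$ in that list. Summing over the $\gamma$ disjoint lists proves the claim. ∎

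Put $\lambda=(1-p)/p$. Let $\Delta_i$ list the vectors $n^{1/d}(X_l-X_i)$, $l\in J_i$, in order of length. These vectors are needed only for part (b).

**Lemma 2** *For almost every value $(x_1,x_2)$ of $(X_1,X_2)$, condition on that value and on $\delta_1,\delta_2$. Then $(N_1,\Delta_1)$ and $(N_2,\Delta_2)$ converge jointly in distribution to independent limits, the law of the $i$th depending only on $(x_i,\delta_i)$. The limit of $\Delta_i$ is symmetric about zero. If $\delta_i=1$, the limit of $N_i$ is Poisson with random mean $\lambda(x_i)V$.*

*Proof* Take distinct Lebesgue points $x_1,x_2$ of both $pf$ and $(1-p)f$, with $a_i=p(x_i)f(x_i)>0$. Around $x_i$, use the coordinate $y=n^{1/d}(x-x_i)$ and look through the window $|y|\le2r$. For large $n$ the two windows cover disjoint regions.

By the Lebesgue point property, the intensities of respondents and nonrespondents among units $3,\dots,n$ converge in $L^1$ on window $i$ to the constants $a_i$ and $a_i\lambda(x_i)$. The total count in the two windows is binomial with a convergent mean, so it has a Poisson limit. Given that count, the labeled points are independent draws from the normalized intensity. Hence the contents of the windows converge in total variation to those of four independent Poisson processes $\Pi_i,\Pi_i'$ ($i=1,2$) with these constant intensities.

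Let $A_r$ be the event that, in both windows, every cone contains $K$ respondents with $|y|\le r$. On $A_r$, the members of $J_i$ have $|y|\le r$. By (C), so does every nonrespondent that uses $i$. A nonrespondent at such a $y$ uses a respondent at the origin exactly when $\mathbb B_y$ contains fewer than $K$ respondents, and $\mathbb B_y$ lies inside the window. So on $A_r$ the pairs $(N_i,\Delta_i)$ are determined by the windows. The same holds for the Poisson processes, for which $P(A_r)\to1$ as $r\to\infty$.

Let $n\to\infty$ and then $r\to\infty$. The limit of $\Delta_i$ consists of the $K$ points of $\Pi_i$ nearest the origin, and the limit of $N_i$ is $\delta_i\,\Pi_i'\{y:\Pi_i(\mathbb B_y)<K\}$. By scaling, the volume of this last set is distributed as $V/a_i$. ∎

We use Lemma 2 through an elementary law of large numbers. Suppose that, for each $n$, the variables $\xi_1,\dots,\xi_n$ are exchangeable. Suppose also that $\xi_1$ is uniformly integrable in $n$, and that $(\xi_1,\xi_2)$ converges in distribution to two independent copies of $\xi$. Then
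$$
\frac1n\sum_i\xi_i\to E\xi\quad\text{in }L^1. \tag{A.2}
$$
For bounded variables this holds because $E\xi_1\to E\xi$, while the variance of the average is at most $\operatorname{Var}(\xi_1)/n+|\operatorname{Cov}(\xi_1,\xi_2)|\to0$. Truncation gives the general case.

**The constant $v$.** Let $\Gamma$ be the $K$th arrival time of a unit Poisson process on $(0,\infty)$. Then $P\{\Pi(\mathbb B_y)<K\}=P\{\Gamma>\operatorname{vol}(\mathbb B_y)\}$. The map $y\mapsto\operatorname{vol}(\mathbb B_y)$ carries Lebesgue measure on $\mathbb R^d$ to Lebesgue measure on $(0,\infty)$. Apply Fubini's theorem, bounding the probability of an intersection by the smaller of the two probabilities:
$$
EV=E\Gamma=K,\qquad EV^2\le\int_0^\infty\!\!\int_0^\infty P\{\Gamma>\max(s,t)\}\,ds\,dt=E\Gamma^2=K^2+K. \tag{A.3}
$$
Thus $v\le K$. For any $r>0$, with positive probability every cone holds $K$ points of $\Pi$ within distance $r$ of the origin. The set in (2.1) then lies in the ball of radius $r$. So $V$ takes arbitrarily small values, and $v>0$. For $d=1$ the set is an interval whose two sides are independent copies of $\Gamma/2$, which gives $v=K/2$.

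**Part (a).** Let $\mathcal F_n$ be generated by the covariates and indicators. By (1.2), given $\mathcal F_n$ the $\varepsilon_i$ are independent and centered, with variances $\sigma^2(X_i)$. The conditional variance of $\sqrt nS$ is therefore the average $s_n^2$ of the variables $\xi_i=W_i^2\sigma^2(X_i)$.

By Lemma 1, $\xi_1$ is stochastically bounded by the integrable variable $(1+G)^2\sigma^2(X)$, with $G$ independent of $(X,Y)$. By Lemma 2, $(\xi_1,\xi_2)$ has independent, identically distributed limits. So (A.2) applies. If $N$ is Poisson with random mean $\lambda V$, then (A.3) gives $EN=\lambda K$ and $EN^2=\lambda K+\lambda^2(K^2+v)$. Hence
$$
p\,E\Big(1+\frac NK\Big)^2=1+\Big(1+\frac1K\Big)(1-p)+\Big(1+\frac v{K^2}\Big)\frac{(1-p)^2}{p}. \tag{A.4}
$$
Multiplying by $\sigma^2(X)$ and taking expectations shows that
$$
s_n^2\to s^2:=\sigma^2(\mu_{NN})-\operatorname{Var}\{m(X)\}\quad\text{in }L^1. \tag{A.5}
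$$

For $a>0$, Lemma 1 also bounds the expectation of the conditional Lindeberg sum. With $\varepsilon=Y-m(X)$,
$$
E\big[W_1^2\varepsilon_1^2\,1\{|W_1\varepsilon_1|>a\sqrt n\}\big]\le E\big[(1+G)^2\varepsilon^2\,1\{(1+G)|\varepsilon|>a\sqrt n\}\big]\to0. \tag{A.6}
$$
Apply the Lindeberg–Feller theorem conditionally, along subsequences on which $s_n^2$ and the Lindeberg sums for rational $a$ converge almost surely. (If $s=0$, Chebyshev's inequality suffices.) This gives $E(e^{it\sqrt nS}\mid\mathcal F_n)\to e^{-t^2s^2/2}$ in probability. Since $R$ is $\mathcal F_n$-measurable and obeys the ordinary central limit theorem,
$$
Ee^{it\sqrt n(R+S)}=e^{-t^2s^2/2}\,Ee^{it\sqrt nR}+o(1)\to e^{-t^2\sigma^2(\mu_{NN})/2}.
$$
With (A.1), this proves (2.2). ∎

**Part (b).** For a nonrespondent $i$, let $D_i$ be the distance to its $K$th nearest respondent, or $\infty$ if there is none. For a respondent, put $D_i=0$. Define $\zeta_i=\sqrt n\,b_i\,1\{D_i\le n^{1/q}\}$. Since $\max_i|X_i|=o_P(n^{1/q})$, the average of the $\zeta_i$ equals $\sqrt nB_n$ with probability tending to one. We apply (A.2) to this average.

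For $0<t\le r$, partition the ball $|x|\le r$ into at most $C(r/t)^2$ cells of diameter at most $t$. This is possible because $d\le2$. A unit in the ball with $D_i>t$ is a nonrespondent whose cell has fewer than $K$ respondents. By the coin comparison used in Lemma 1, each cell contains at most $K/\eta$ such units in expectation. Therefore
$$
P(D_1>t)\le\frac{E|X|^q}{r^q}+\frac{CKr^2}{\eta\,nt^2}. \tag{A.7}
$$
Take $t=z/\sqrt n$ and $r=z^{2/(q+2)}$. The condition $t\le r$ holds for $z\le n^{1/2+1/q}$, and then (A.7) is at most a constant times $z^{-2q/(q+2)}$. If $L$ is the Lipschitz constant of $m$, then $|\zeta_1|\le L\sqrt n\min(D_1,n^{1/q})$. So $P(|\zeta_1|>Lz)$ satisfies the same bound for every $z>0$. Because $2q/(q+2)>1$, the variable $\zeta_1$ is uniformly integrable.

Extend $m$ to a Lipschitz function on $\mathbb R^d$. By Rademacher's theorem it is differentiable at $X_i$ almost surely. Let $\bar\Delta_i$ be the mean of the vectors in $\Delta_i$. These vectors are tight by Lemma 2, so
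$$
\zeta_i=n^{1/2-1/d}(1-\delta_i)\,\nabla m(X_i)\cdot\bar\Delta_i+o_P(1).
$$
By Lemma 2, $(\zeta_1,\zeta_2)$ converges to two independent copies of a variable that is zero for $d=1$ and symmetric for $d=2$. Its mean is zero in both cases, and (A.2) gives $\sqrt nB_n\to0$ in probability. ∎

## References

Abadie, A., Imbens, G.W.: Large sample properties of matching estimators for average treatment effects. Econometrica **74**, 235–267 (2006)

Abadie, A., Imbens, G.W.: Bias-corrected matching estimators for average treatment effects. J. Bus. Econ. Stat. **29**, 1–11 (2011)

Chen, S., Han, F.: Limit theorems of matching estimators with a fixed number of matches. arXiv:2411.05758, version of May 2026 (2026)

Cheng, P.E.: Nonparametric estimation of mean functionals with data missing at random. J. Am. Stat. Assoc. **89**, 81–87 (1994)

Devroye, L., Györfi, L., Lugosi, G., Walk, H.: On the measure of Voronoi cells. J. Appl. Probab. **54**, 394–408 (2017)

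Devroye, L., Györfi, L., Lugosi, G., Walk, H.: A nearest neighbor estimate of the residual variance. Electron. J. Stat. **12**, 1752–1778 (2018)

Efron, B., Stein, C.: The jackknife estimate of variance. Ann. Stat. **9**, 586–596 (1981)

Guo, K., Rothenhäusler, D.: On the statistical role of inexact matching in observational studies. arXiv:2204.13193 (2022)

Ning, J., Cheng, P.E.: A comparison study of nonparametric imputation methods. Stat. Comput., doi:10.1007/s11222-010-9223-y (2010)

Penrose, M.D.: Laws of large numbers in stochastic geometry with statistical applications. Bernoulli **13**, 1124–1150 (2007)

Penrose, M.D., Yukich, J.E.: Weak laws of large numbers in geometric probability. Ann. Appl. Probab. **13**, 277–303 (2003)

Stone, C.J.: Consistent nonparametric regression. Ann. Stat. **5**, 595–620 (1977)

Viel, S.: Nearest-neighbour matching on unbounded supports and covariate shift transfer. arXiv:2605.16027 (2026)

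Viel, S., Truquet, L., Yamane, I.: Convergence rate for nearest neighbour matching: geometry of the domain and higher-order regularity. arXiv:2504.21633 (2025)
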